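# Multi-source domain adaptation with optimal guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines what it costs to choose the source weights after seeing the data in unsupervised multi-source domain adaptation. We prove a generalisation bound, uniform in the weights, whose complexity term is an explicit convex function. In contrast to the bound of Pentina and Lampert, it puts no logarithmic factor on the VC-dimension and is not limited by the smallest source sample. Up to a universal constant and at every weight vector, it is at least as good as any valid term that depends monotonically on the effective sample size. For equal sample sizes the same holds against any valid symmetric term. We also characterise all valid complexity terms up to constants and give a variant with fast rates.

## 1 Introduction

A learner that has no labels for its task of interest can often obtain them for many related tasks, such as other users, hospitals or devices. These *source* tasks differ both in their similarity to the *target* and in the amount of data they provide. A standard approach is to train on a convex combination of them. Concentrated weights keep the bias small, while spread-out weights reduce the variance. For weights fixed beforehand this trade-off is described in [6, 17, 22], and fast rates for fixed weightings of unequally sized tasks are given in [19].

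In this work we study guarantees that remain true when the weights depend on the data. The closest result is that of Pentina and Lampert [15], whose bound holds for all convex combinations at once. It pays for this with a term governed by the smallest source sample: with $m$ labels per source the term is at least of order $1/\sqrt m$, however many sources are pooled. Other uniform bounds cover the set of weights [9, 12, 21], which on the whole simplex costs one dimension per source, or pay the $\ell_1$-distance to a reference weighting [3].

Our main result is a bound that has the advantages of all these approaches and can be polynomially smaller than each of them. We complement it with lower bounds that hold at every weight vector, and with a description of all complexity terms for which the inequality of [15] is true. Index-dependent upper bounds for general processes can be obtained by chaining [2, 18], but we are not aware of an earlier characterisation of the valid terms in domain adaptation.

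## 2 Main result

We use the setting of [15]. There are source tasks $\langle D_1,f_1\rangle,\dots,\langle D_k,f_k\rangle$ and a target task $\langle D_T,f_T\rangle$, each consisting of a distribution on $\mathcal X$ and a labelling function with values in $\{-1,1\}$. Independently for every task $t$, the learner receives an i.i.d. sample $S_t^u$ of $n$ points from $D_t$. For source $i$, the first $m_i\ge1$ of these points are labelled. We number the sources so that $m_1\le\dots\le m_k\le n$ and put $M=\sum_i m_i$.

Let $\mathcal H$ be a hypothesis set of VC-dimension at most $d$, where $d\ge 1$, satisfying the usual measurability conditions. Write $\mathrm{er}_t(h)=D_t\{h\ne f_t\}$, and let $\widehat{\mathrm{er}}_i(h)$ be the training error on the labelled points of source $i$. Let $\widehat{\mathrm{er}}_t(h,h')$ be the fraction of $S_t^u$ on which $h$ and $h'$ disagree. Task relatedness is measured by the empirical disparity discrepancy [20] and the best joint error:

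$$d_{h,\mathcal H}(S_T^u,S_i^u)=\max_{h'\in\mathcal H}\big|\widehat{\mathrm{er}}_T(h,h')-\widehat{\mathrm{er}}_i(h,h')\big|,\qquad \lambda_{Ti}=\inf_{h\in\mathcal H}\big(\mathrm{er}_T(h)+\mathrm{er}_i(h)\big).$$

For $\alpha$ in the probability simplex $\Lambda\subset\mathbb R^k$, the bound of [15] is the sum of a complexity term and

$$U(\alpha,h)=\sum_{i=1}^k\alpha_i\Big(\widehat{\mathrm{er}}_i(h)+d_{h,\mathcal H}(S_T^u,S_i^u)+\lambda_{Ti}\Big).\tag{1}$$

We keep $U$ and improve the complexity term. Fix $\delta\in(0,1)$ and define

$$\bar d=d+\lceil\ln(1/\delta)\rceil,\qquad p=\Big(\frac{m_1}{M},\dots,\frac{m_k}{M}\Big),\qquad \|u\|_*=\sqrt{\sum_{i=1}^k\frac{u_i^2}{m_i}}.$$

For integers $s\ge\bar d$ consider the following norms on $\mathbb R^k$ and their infimal convolution:

$$N_s(u)=\sqrt s\,\|u\|_*+\sum_{i>s}|u_i|\sqrt{\frac{\ln(i/s)}{m_i}},\tag{2}$$

$$N(u)=\inf\Big\{\|u^0\|_1+\sum_{s\ge\bar d}N_s(u^s)\ :\ u=u^0+\sum_{s\ge \bar d}u^s\Big\}.\tag{3}$$

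The sums in (3) are finite, and values of $s$ above $\max\{\bar d,k\}$ are never needed. We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$.

**Theorem 1.** *There is a universal constant $C$ such that, with probability at least $1-\delta$, all $\alpha\in\Lambda$ and $h\in\mathcal H$ satisfy*

$$\mathrm{er}_T(h)\le U(\alpha,h)+C\big(A+B(\alpha)\big),\tag{4}$$

*where*

$$A=\sqrt{\frac{\bar d}{n}},\qquad B(\alpha)=\sqrt{\frac{\bar d}{M}}+\min_{c\in[0,1]}N(\alpha-cp).\tag{5}$$

**Discussion** Every choice of $c$ and $s$ gives a closed-form guarantee. Using $\|\alpha\|_*^2=1/M+\|\alpha-p\|_*^2$ and $\|\alpha-p\|_1\le2$, we obtain

$$B(\alpha)\lesssim\sqrt{\bar d}\,\|\alpha\|_*+\sqrt{\frac{\ln(e+km_1\|\alpha\|_*^2)}{m_1}},\tag{6}$$

$$B(\alpha)\lesssim\sqrt{\bar d}\,\|\alpha\|_*+\sqrt k\,\|\alpha-p\|_*,\tag{7}$$

$$B(\alpha)\lesssim\sqrt{s}\,\|\alpha\|_*+\sum_{i>s}\alpha_i\sqrt{\frac{\ln(i/s)}{m_i}}\qquad\text{for every integer } s\ge\bar d.\tag{8}$$

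For (6) take $c=1$ and $s=\max\{\bar d,\lceil 1/(m_1\|\alpha\|_*^2)\rceil\}$. For (7) take $c=1$ and $s=\max\{\bar d,k\}$. For (8) take $c=0$.

Inequality (6) already gives the bound of [15] without its factors $\ln(eM/d)$ and $\ln(en/4d)$ and without its terms $\ln\log M$ and $(\log k)/n$. (If $km_1\|\alpha\|_*^2<1$, the logarithm $\ln(32km_1\|\alpha\|_*^2)$ printed in [15] may be negative. The argument given there then yields $\sqrt k\|\alpha\|_*$ for that term, and (7) is the relevant comparison.)

The other two inequalities improve the rate itself. By (7), the cost of uniformity vanishes as $\alpha$ approaches the proportional weights $p$. By (8), a small source matters only to the extent that it receives weight. We also have $B(\alpha)\le\sqrt{\bar d/M}+\|\alpha-p\|_1$, a guarantee of the type given in [3].

As in [15], minimising the observable part of the bound gives a learning rule:

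$$\min_{h\in\mathcal H,\ \alpha\in\Lambda}\ \sum_{i=1}^k\alpha_i\Big(\widehat{\mathrm{er}}_i(h)+d_{h,\mathcal H}(S_T^u,S_i^u)\Big)+\gamma B(\alpha).$$

For fixed $h$ and $\gamma\ge0$ this is a second-order cone program.

**Optimality** Fix $k,m_1,\dots,m_k,n,d$ and $\delta$. Call a function $\Phi:\Lambda\to\mathbb R$ *valid* if, for every class of VC-dimension at most $d$ and all tasks, with probability at least $1-\delta$,

$$\mathrm{er}_T(h)\le U(\alpha,h)+\Phi(\alpha)\qquad\text{for all }\alpha\in\Lambda,\ h\in\mathcal H.$$

A valid function remains valid when truncated at $1$. For $s>0$ define

$$K_s(u)=\min_{v\in\mathbb R^k}\big\{\|u-v\|_1+\sqrt s\,\|v\|_*\big\},$$

and let $|u|_{(1)}\ge|u|_{(2)}\ge\dots$ denote the sorted absolute values of the entries of $u$.

**Theorem 2.** *There is a universal $\delta_0>0$ such that the following holds for $\delta\le\delta_0$ and every valid $\Phi$.*

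*(a) For arbitrary sample sizes, if $\Phi(\alpha)$ is a non-decreasing function of $\|\alpha\|_*$, then $\min\{1,A+B(\alpha)\}\lesssim\Phi(\alpha)$ for every $\alpha\in\Lambda$.*

*(b) If $m_1=\dots=m_k=m$ and $\Phi$ is invariant under permutations of the sources, then $\min\{1,A+B(\alpha)\}\lesssim\Psi(\alpha)\lesssim\Phi(\alpha)$ for every $\alpha\in\Lambda$, where*

$$\Psi(\alpha)=\min\{1,A\}+K_{\bar d}(\alpha)+\sum_{j=1}^k|\alpha-p|_{(j)}\min\bigg\{1,\sqrt{\frac{\ln(ek/j)}{m}}\bigg\}.$$

Part (a) covers all bounds that, like the one of [15], are expressed monotonically through the effective sample size $\|\alpha\|_*^{-2}$. Part (b) and Theorem 1 show that $\Psi$ is the smallest symmetric valid term up to a constant. If $m\ge\bar d+\ln k$, it equals

$$\sqrt{\frac{\bar d}{n}}+\sqrt{\frac{\bar d}{m}}\,\|\alpha\|_2+\frac1{\sqrt m}\sum_{j=1}^k|\alpha-p|_{(j)}\sqrt{\ln\frac{ek}{j}}.$$

The first two terms are the rate for fixed weights. The third is the price of choosing them, and it depends on neither $d$ nor $\delta$. It is the sorted $\ell_1$-norm known from sparse regression [5, 8], applied to the deviation from uniform weights.

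Some restriction on $\Phi$ is needed in Theorem 2, because a bound can favour any one weight vector that is named in advance. The next result shows that a list of favoured directions is the only freedom there is. For a sequence $V=(v_1,v_2,\dots)$ in $\mathbb R^k$ put

$$N_V(u)=\inf_{(c_j)}\Big\{\Big\|u-\sum_jc_jv_j\Big\|_1+\sum_j|c_j|\,\|v_j\|_*\sqrt{\bar d+\ln j}\Big\},$$

where $(c_j)$ ranges over finitely supported real sequences. Let $\Phi_V=\min\{1,A\}+N_V$.

**Theorem 3.** *There is a universal constant $C$ such that $C\Phi_V$ is valid for every sequence $V$. Conversely, if $\delta\le\delta_0$ and $\Phi$ is any valid function, then there is a sequence $V$ with $\Phi_V(\alpha)\lesssim\Phi(\alpha)$ for all $\alpha\in\Lambda$.*

Thus every valid term follows, up to a constant, from countably many bounds for fixed (signed) weights, the union bound, convexity and the boundedness of the loss. The analogous principle for expected suprema is due to Talagrand [16] for Gaussian processes and to Bednorz and Latała [4, Corollary 1.2] for Bernoulli processes. Our proof builds on their theorems.

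**Fast rates** Theorems 2 and 3 concern terms that depend on the data only through $\alpha$, in the worst case over classes and tasks. A term that also uses the training errors can be smaller.

**Theorem 4.** *Let $M\ge d$, and let $\alpha^h$ be the vector with entries $\alpha_i\sqrt{\widehat{\mathrm{er}}_i(h)}$. With probability at least $1-\delta$, all $\alpha\in\Lambda$, $h\in\mathcal H$ and integers $s\ge d\ln(2eM/d)+\ln(1/\delta)$ satisfy*

$$\mathrm{er}_T(h)\le U(\alpha,h)+C\sqrt{\frac{\bar d+\ln k}{n}}+10N_s(\alpha^h)+24s\max_i\frac{\alpha_i}{m_i}+8\sum_{i>s}\frac{\alpha_i\ln(i/s)}{m_i},$$

*where $C$ is a universal constant.*

If $h$ fits the sources that receive weight, then $\alpha^h=0$ and the labelled sample sizes enter through $1/m_i$ instead of $1/\sqrt{m_i}$. We do not claim that the logarithms in Theorem 4 are optimal.

## 3 Example

**Data.** We compare the bounds analytically on a family of problems indexed by $m\to\infty$. There are $k=m^2$ sources. One has a single labelled point and all others have $m$. We take $d=m$, $n=m^3$ and constant $\delta$.

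**Methods.** We consider two kinds of data-dependent weights. *Selective* weights are uniform on $m$ of the larger sources. *Nearly proportional* weights satisfy $|\alpha_i-p_i|\le p_i/\sqrt m$ for all $i$. The earlier techniques are transferred to the present setting and evaluated without their logarithmic factors.

**Results.** Table 1 gives the worst-case order of each complexity term. The entries for Theorem 1 follow from (8) with $s=\bar d$ and from (7). Those for Theorem 4 use the smallest admissible $s$ and $s=k$, respectively. For selective weights none of the earlier terms tends to zero, while ours do. For nearly proportional weights the exponent of the rate doubles. A union bound designed for one of the two families would also improve on the earlier terms for that family. Theorem 1 does not need to know the family in advance.

| | Selective | Nearly proportional |
|---|---|---|
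| Separate bound per source: $\sum_i\alpha_i\sqrt{d/m_i}$ | $1$ | $1$ |
| Covering $\Lambda$, as in [12, 21]: $\sqrt{d+k}\,\lVert\alpha\rVert_*$ | $1$ | $m^{-1/2}$ |
| Reference $p$, as in [3]: $\sqrt d\,\lVert\alpha\rVert_*+\lVert\alpha-p\rVert_1$ | $1$ | $m^{-1/2}$ |
| Pentina and Lampert [15] | $1$ | $m^{-1/2}$ |
| Theorem 1 | $\sqrt{(\ln m)/m}$ | $m^{-1}$ |
| Theorem 4, zero training error | $(\ln m)/m$ | $m^{-1}$ |

Table 1: Order of the complexity terms in the example.

## A Proofs

Throughout, $\sigma$ denotes a vector of independent uniform signs. For a real vector $w$ and $s>0$ let

$$\kappa_s(w)=\min_z\big\{\|w-z\|_1+\sqrt s\,\|z\|_2\big\}=\max\big\{\langle w,y\rangle:\ \|y\|_\infty\le1,\ \|y\|_2^2\le s\big\},\tag{9}$$

where the second equality is the usual duality for infimal convolutions of norms. The quantity $\kappa_s$ is non-decreasing in $s$, and $\kappa_{as}\ge\sqrt a\,\kappa_s$ for $0<a\le1$. For the all-ones vector of length $\nu$ it equals $\min\{\nu,\sqrt{s\nu}\}$.

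Besides textbook inequalities, we use four published results.

**Lemma 1** ([10]). *For every probability measure $\mu$ and $\varepsilon\in(0,1]$, the class $\mathcal H$ has an $\varepsilon$-cover of size at most $e(d+1)(2e/\varepsilon)^d$ for the distance $\mu\{h\ne h'\}$.*

**Lemma 2** ([13]). *There is a universal $c_1\ge1$ such that $\Pr\{\langle w,\sigma\rangle\ge\kappa_s(w)/c_1\}\ge e^{-c_1s}/c_1$ for all $w$ and $s>0$.*

**Lemma 3** ([11]). *Every seminorm satisfies $\mathbf E\|\sigma\|^2\le2(\mathbf E\|\sigma\|)^2$.*

**Lemma 4** (Theorem 1.1 in [4], combined with the majorising measure theorem [16]). *Let $\mathcal T\subset\mathbb R^M$ and $b=\mathbf E\sup_{t\in \mathcal T}\langle t,\sigma\rangle<\infty$. There are sets $Q_l\subset\mathbb R^M$ with $|Q_l|\le2^{2^l}$, $l\ge0$, such that every $t\in \mathcal T$ admits $z\in\mathbb R^M$ and $z_l\in Q_l$ with*

$$\|t-z\|_1+\sum_{l\ge0}2^{l/2}\|z-z_l\|_2\lesssim b.$$

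### A.1 Upper bounds

In the next two lemmas, $\langle P_i,g_i\rangle$, $i=1,\dots,k$, are arbitrary tasks with independent i.i.d. samples $(x_{ij})_{j\le n_i}$ of sizes $n_i\ge m_i$. Let $\Delta_i(h)$ be the expected minus the empirical error of $h$ on task $i$, and let

$$F(v)=\sup_{h\in\mathcal H}\Big|\sum_{i=1}^kv_i\Delta_i(h)\Big|.$$

This is a seminorm on $\mathbb R^k$, and $F(v)\le\|v\|_1$. The first lemma is the standard bound for fixed weights.

**Lemma 5.** *There is a universal $C_0$ such that $\Pr\{F(v)>C_0\|v\|_*\sqrt{d+t}\}\le e^{-t}$ for all $v\in\mathbb R^k$ and $t\ge0$.*

*Proof.* Assume $v\neq0$. Put $w_{ij}=v_i/n_i$, so that $\|w\|_2\le\|v\|_*$, and $\ell_{ij}(h)=[\![h(x_{ij})\ne g_i(x_{ij})]\!]$. Symmetrisation gives

$$\mathbf EF(v)\le2\,\mathbf E\sup_h\Big|\sum_{i,j}\sigma_{ij}w_{ij}\ell_{ij}(h)\Big|.$$

Given the sample, the Euclidean distance between the coefficient vectors of $h$ and $h'$ is $\|w\|_2\,\mu\{h\ne h'\}^{1/2}$, where $\mu$ puts mass $w_{ij}^2/\|w\|_2^2$ on $x_{ij}$. By Dudley's entropy integral and Lemma 1,

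$$\mathbf EF(v)\lesssim\|w\|_2\Big(1+\int_0^1\sqrt{d\ln(2e/\varepsilon)}\,\mathrm d\varepsilon\Big)\lesssim\sqrt d\,\|v\|_*.$$

Changing $x_{ij}$ changes $F(v)$ by at most $|w_{ij}|$. McDiarmid's inequality therefore gives $F(v)\le \mathbf EF(v)+\|w\|_2\sqrt{t/2}$ with probability at least $1-e^{-t}$. □

**Lemma 6.** *With probability at least $1-\delta/6$, we have $F(u)\le7C_0N(u)$ for all $u\in\mathbb R^k$.*

*Proof.* We use a weighted union bound over sets of sources, in the manner of model selection [7]. Fix an integer $s\ge\bar d$. Put $L_i=\max\{0,\ln(i/s)\}$ and $Z_i(h)=\sqrt{m_i}\,\Delta_i(h)$. Then

$$\sum_ie^{-2L_i}\le s+s^2\sum_{i>s}i^{-2}\le2s.\tag{10}$$

For non-empty $J\subset\{1,\dots,k\}$ let $t_J=4s+2\sum_{i\in J}L_i$. The unit sphere of $\mathbb R^J$ has a $1/2$-net with at most $5^{|J|}\le e^{2|J|}$ points. The Euclidean norm of any vector in $\mathbb R^J$ is at most twice its largest inner product with a net point. For each net point $\beta$, apply Lemma 5 with $v_i=\sqrt{m_i}\beta_i$ and $t=t_J+2|J|$. With probability at least $1-e^{-t_J}$,

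$$\sup_h\sum_{i\in J}Z_i(h)^2\le4C_0^2\big(d+t_J+2|J|\big)\le(7C_0)^2\Big(s+\sum_{i\in J}L_i\Big).\tag{11}$$

The second step uses $d\le s$ and $|J|\le3s+\sum_{i\in J}L_i$, which holds because $L_i>1$ for $i>3s$.

By (10), $\sum_Je^{-t_J}\le e^{-4s}\prod_i(1+e^{-2L_i})\le e^{-2s}$. Moreover, the sum of $e^{-2s}$ over integers $s\ge1+\ln(1/\delta)$ is at most $\delta/6$. Hence, with probability at least $1-\delta/6$, inequality (11) holds for all $s\ge \bar d$ and all $J$.

On this event, fix $s$ and $h$ and take $J=\{i:|Z_i(h)|>7C_0\sqrt{L_i}\}$. Since $(a-b)^2\le a^2-b^2$ for $a\ge b\ge0$, inequality (11) gives

$$\sum_{i=1}^k\big(|Z_i(h)|-7C_0\sqrt{L_i}\big)_+^2\le(7C_0)^2s.$$

By the Cauchy–Schwarz inequality,

$$\Big|\sum_iu_i\Delta_i(h)\Big|\le\sum_i\frac{|u_i|}{\sqrt{m_i}}|Z_i(h)|\le7C_0\Big(\sqrt s\,\|u\|_*+\sum_i|u_i|\sqrt{\frac{L_i}{m_i}}\Big)=7C_0N_s(u).$$

Thus $F\le7C_0N_s$ for all $s\ge\bar d$. We may assume $C_0\ge1$, so subadditivity and $F\le\|\cdot\|_1$ finish the proof. □

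*Proof of Theorem 1.* Choose non-random $g_i\in\mathcal H$ with $\mathrm{er}_T(g_i)+\mathrm{er}_i(g_i)\le\lambda_{Ti}+n^{-1/2}$. Let $\Delta,F$ refer to the tasks $\langle D_i,f_i\rangle$ with their labelled samples. Let $\Delta',F'$ refer to the tasks $\langle D_i,g_i\rangle$ with the samples $S_i^u$. Put

$$G=\sup_{h,h'\in\mathcal H}\big(D_T\{h\ne h'\}-\widehat{\mathrm{er}}_T(h,h')\big).$$

For every $i$ and $h$,

$$\begin{aligned}\mathrm{er}_T(h)&\le\mathrm{er}_T(g_i)+\widehat{\mathrm{er}}_T(h,g_i)+G\le\mathrm{er}_T(g_i)+\widehat{\mathrm{er}}_i(h,g_i)+d_{h,\mathcal H}(S_T^u,S_i^u)+G,\\ \widehat{\mathrm{er}}_i(h,g_i)&=D_i\{h\ne g_i\}-\Delta_i'(h)\le\mathrm{er}_i(g_i)+\widehat{\mathrm{er}}_i(h)+\Delta_i(h)-\Delta'_i(h).\end{aligned}$$

Averaging with weights $\alpha_i$ yields

$$\mathrm{er}_T(h)\le U(\alpha,h)+n^{-1/2}+G+\sum_i\alpha_i\Delta_i(h)+F'(\alpha).\tag{12}$$

By Sauer's lemma the class of products $hh'$ has VC-dimension $O(d)$. Lemma 5, applied to this class and one task with constant labels and $n$ points, gives $G\lesssim A$ with probability at least $1-\delta/6$.

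The sum in (12) is at most $F(\alpha)$, and $F(\alpha)\le F(p)+F(\alpha-cp)$ for all $c\in[0,1]$. Since $\|p\|_*=M^{-1/2}$, Lemmas 5 and 6 give $F(\alpha)\lesssim B(\alpha)$ for all $\alpha$, with probability at least $1-\delta/3$. The same holds for $F'$. A union bound over the three events completes the proof. □

*Proof of Theorem 4.* We use a ghost sample, as in proofs of relative deviation bounds [1, 14]. Fix an admissible $s$, let $L_i$ be as above, and define for $a,b\in[0,1]^k$

$$\Gamma(a,b)=\sum_{i=1}^k\Big(\frac{m_i}{4}\big(\sqrt{a_i}-\sqrt{b_i}\big)^2-2L_i\Big)_+.$$

This function is convex in $a$. Let $\mathrm{er}(h)$ and $\widehat{\mathrm{er}}(h)$ be the vectors of expected and training errors on the sources, and let $\widehat{\mathrm{er}}'(h)$ be computed on an independent copy of the labelled data. By Jensen's inequality,

$$\mathbf E\sup_he^{\Gamma(\mathrm{er}(h),\widehat{\mathrm{er}}(h))}\le\mathbf E\sup_he^{\Gamma(\widehat{\mathrm{er}}'(h),\widehat{\mathrm{er}}(h))}.\tag{13}$$

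Swap each point with its copy according to independent signs $\sigma_{ij}$, which preserves the distribution, and condition on the $2M$ points. By Sauer's lemma there are at most $(2eM/d)^d\le e^s$ loss patterns $(\ell_{ij},\ell'_{ij})$. For each pattern, the inequality $(\sqrt a-\sqrt b)^2\le(a-b)^2/(a+b)$ gives

$$m_i\Big(\sqrt{\widehat{\mathrm{er}}'_i}-\sqrt{\widehat{\mathrm{er}}_i}\Big)^2\le X_i^2,\qquad X_i=\frac{\sum_j\sigma_{ij}(\ell'_{ij}-\ell_{ij})}{\sqrt{\sum_j(\ell'_{ij}+\ell_{ij})}},$$

with $0/0=0$. The $X_i$ are independent sums of signs whose coefficient vectors have norm at most one. For an independent standard Gaussian $\xi$, we have $\mathbf Ee^{X_i^2/4}=\mathbf Ee^{\xi X_i/\sqrt2}\le\mathbf Ee^{\xi^2/4}=\sqrt2$. By (10), the right-hand side of (13) is therefore at most

$$e^s\prod_i\big(1+\sqrt2e^{-2L_i}\big)\le e^{4s}.$$

By Markov's inequality, $\sup_h\Gamma(\mathrm{er}(h),\widehat{\mathrm{er}}(h))\le6s$ except with probability $e^{-2s}$. Hence this holds for all admissible $s$ with probability at least $1-\delta/6$.

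On that event, $Y_i=m_i\big(\sqrt{\mathrm{er}_i(h)}-\sqrt{\widehat{\mathrm{er}}_i(h)}\big)^2$ satisfies $Y_i\le8L_i+y_i$ for some $y_i\ge0$ with $\sum_iy_i\le24s$. Also $\Delta_i(h)\le2\sqrt{\widehat{\mathrm{er}}_i(h)Y_i/m_i}+Y_i/m_i$. By Cauchy–Schwarz,

$$\sum_i\alpha_i\Delta_i(h)\le2\sqrt{24}\,N_s(\alpha^h)+24s\max_i\frac{\alpha_i}{m_i}+8\sum_i\frac{\alpha_iL_i}{m_i}.$$

Finally, apply Lemma 5 to each unlabelled source sample separately. With probability at least $1-\delta/6$, this gives $F'(\alpha)\le\max_i\sup_h|\Delta_i'(h)|\lesssim\sqrt{(\bar d+\ln k)/n}$ for all $\alpha$. Inserting these estimates and the one for $G$ into (12) proves the theorem. □

### A.2 Necessary conditions

For $u\in\mathbb R^k$, let $\tilde u\in\mathbb R^M$ consist of $k$ blocks, the $i$-th of which repeats $u_i/m_i$ exactly $m_i$ times. Let $\Pi:\mathbb R^M\to\mathbb R^k$ sum each block. Then

$$\Pi\tilde u=u,\quad\|\tilde u\|_1=\|u\|_1,\quad\|\tilde u\|_2=\|u\|_*,\quad\|\Pi w\|_1\le\|w\|_1,\quad\|\Pi w\|_*\le\|w\|_2.\tag{14}$$

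It follows that $K_s(u)=\kappa_s(\tilde u)$. Let $R_i$ be the mean of the $i$-th block of $\sigma\in\{-1,1\}^M$, so that $\langle u,R\rangle=\langle\tilde u,\sigma\rangle$.

Replacing $s$ by $s/c_1$ in Lemma 2 gives, with $c_0=c_1^{-3/2}$,

$$\Pr\{\langle w,\sigma\rangle\ge c_0\kappa_s(w)\}\ge c_0e^{-s}.\tag{15}$$

Set $\delta_0=\min\{c_0^2/2,1/100\}$. For $\delta\le\delta_0$ and $s=\frac12\ln(1/\delta)$, the right-hand side of (15) exceeds $\delta$.

For a non-empty set $I$ of sources, apply (15) to each $R_i$, $i\in I$, with $s=\ln(e|I|)$. By independence, one of these events occurs with probability at least $1-e^{-c_0/e}$. Hence, for any $a_i\ge0$,

$$\mathbf E\max_{i\in I}a_i|R_i|\gtrsim\min_{i\in I}\,a_i\min\bigg\{1,\sqrt{\frac{\ln(e|I|)}{m_i}}\bigg\}.\tag{16}$$

**Lemma 7.** *Assign to each coordinate $j$ of a vector $w$ an independent uniform pair $(b_j,\sigma_j)\in\{1,\dots,d\}\times\{-1,1\}$. Then $Y=\sum_{b=1}^d\big|\sum_{j:b_j=b}\sigma_jw_j\big|$ satisfies $\Pr\{Y\ge\kappa_d(w)/4\}\ge1/16$.*

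*Proof.* Assume $w\neq0$. Let $y$ attain the maximum in (9) for $s=d$, so that $w_jy_j\ge0$ for all $j$. A superscript $b$ denotes restriction to $\{j:b_j=b\}$. By Lemma 3 and Cauchy–Schwarz,

$$\sqrt2\,\mathbf EY\ge\mathbf E\sum_b\|w^b\|_2\ge\sum_{j:y_j\ne0}w_jy_j\,\mathbf E\frac1{\|y^{b_j}\|_2}.$$

Since $\mathbf E\|y^{b_j}\|_2^2\le y_j^2+\|y\|_2^2/d\le2$, Jensen's inequality gives $\mathbf EY\ge\kappa_d(w)/2$. On the other hand, for every $z$,

$$Y\le\|w-z\|_1+\sqrt d\,\Big(\sum_b\langle z^b,\sigma\rangle^2\Big)^{1/2},$$

so $(\mathbf EY^2)^{1/2}\le\kappa_d(w)$. The claim follows from the Paley–Zygmund inequality. □

**Lemma 8.** *Let $\delta\le\delta_0$ and let $\Phi$ be valid. Then:*

1. $\Phi(\alpha)\gtrsim\min\{1,A\}$ *for all* $\alpha\in\Lambda$;
2. *the random variable $X=\sup_{\alpha\in\Lambda}|\langle\alpha,R\rangle|/\Phi(\alpha)$ satisfies $\mathbf EX\le4$;*
3. $\Phi(\alpha)\gtrsim K_{\bar d}(\alpha)$ *for all* $\alpha\in\Lambda$.

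*Proof.* Let $\mathcal X=\{x_0,x_1,x_2\}\cup\mathcal X'$ with $\mathcal X'=\{1,\dots,d\}\times\{-1,1\}$. Let $\mathcal H$ consist of $h_0\equiv-1$ and, for each $\eta\in\{-1,1\}^d$, the hypothesis $h_\eta$ that is positive exactly on $x_1$, $x_2$ and the points $(b,\eta_b)$. Since $|\mathcal H|=2^d+1$, its VC-dimension is at most $d$. Unless stated otherwise, all labelling functions equal $h_0$, so that $\lambda_{Ti}=0$.

We repeatedly use the following consequence of validity: if, with probability greater than $\delta$, some $h$ satisfies $\mathrm{er}_T(h)-U(\alpha,h)\ge t$, then $\Phi(\alpha)\ge t$.

*Claim 1.* Let all sources be concentrated on $x_0$. Then $U(\alpha,h)=\max_{h'}\widehat{\mathrm{er}}_T(h,h')$.

First let $D_T$ be uniform on $\{x_0,x_1\}$. Then $\mathrm{er}_T(h_\eta)-U(\alpha,h_\eta)$ is half the mean of $n$ independent signs. By (15),

$$\Phi(\alpha)\gtrsim\min\big\{1,\sqrt{\ln(1/\delta)/n}\big\}.\tag{17}$$

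This proves the claim for $n<25$.

For $n\ge25$, let $D_T$ put mass $1/2$ on $x_1$ and spread the rest uniformly over $\mathcal X'$. Let $\nu$ be the number of target points in $\mathcal X'$. By symmetry and Hoeffding's inequality, $n/2\le\nu\le2n/3$ with probability at least $1/2-e^{-n/18}\ge1/4$. Apply Lemma 7 conditionally to these $\nu$ points, with unit weights. With probability at least $1/64>\delta$, both the bounds on $\nu$ and $Y\ge\min\{\nu,\sqrt{d\nu}\}/4$ hold.

On this event, choose each $\eta_b$ so that $(b,\eta_b)$ occurs in $S_T^u$ no more often than $(b,-\eta_b)$. Then $\mathrm{er}_T(h_\eta)=3/4$, while

$$\widehat{\mathrm{er}}_T(h_\eta,h_0)=1-\frac{\nu+Y}{2n}\le\frac34-\frac Y{2n},\qquad\widehat{\mathrm{er}}_T(h_\eta,h_{\eta'})\le\frac\nu n\le\frac23\quad\text{for all }\eta'.$$

So $\mathrm{er}_T(h_\eta)-U(\alpha,h_\eta)\ge\min\{1/12,Y/(2n)\}$, and $\Phi(\alpha)\gtrsim\min\{1,\sqrt{d/n}\}$. Together with (17), this proves the claim.

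*Claim 2.* Let all marginals be uniform on $\{x_1,x_2\}$. Keep $f_T=h_0$, and let $f_i(x_1)=1$ and $f_i(x_2)=-1$ for every source. Each hypothesis is constant on $\{x_1,x_2\}$, so all empirical discrepancies vanish and $\lambda_{Ti}=1/2$. Identifying the source labels with $\sigma$, we have $\mathrm{er}_T(h_\eta)=1$ and $\widehat{\mathrm{er}}_i(h_\eta)=(1-R_i)/2$. Validity thus gives

$$\Pr\{\langle\alpha,R\rangle>2\Phi(\alpha)\text{ for some }\alpha\in\Lambda\}\le\delta.\tag{18}$$

By symmetry, $\Pr\{X>2\}\le2\delta<1/8$. By Claim 1, $X$ is a finite seminorm of $\sigma$. Lemma 3 and the Paley–Zygmund inequality give $\Pr\{X\ge\mathbf EX/2\}\ge1/8$. Hence $\mathbf EX\le4$.

*Claim 3.* From (15) and (18) we get $\Phi(\alpha)\gtrsim K_{\ln(1/\delta)}(\alpha)$. It remains to show $\Phi(\alpha)\gtrsim K_d(\alpha)$.

Let all marginals be uniform on $\mathcal X'$, with all labels given by $h_0$. Then $\mathrm{er}_T(h_\eta)=1/2$ and $\min_\eta\sum_i\alpha_i\widehat{\mathrm{er}}_i(h_\eta)=(1-Y)/2$, where $Y$ is as in Lemma 7 with $w=\tilde\alpha$.

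For every $h$, the discrepancy $d_{h,\mathcal H}(S_T^u,S_i^u)$ is bounded by the total variation distance between the two empirical measures. This distance is at most $1$. Its expectation is at most $\sqrt{2d/n}$, because both samples come from the same distribution on $2d$ points. By Markov's inequality, the $\alpha$-average of these distances is at most $32\min\{1,\sqrt{2d/n}\}$ with probability at least $31/32$. This event and that of Lemma 7 hold together with probability at least $1/32>\delta$. Therefore

$$\Phi(\alpha)\ge K_d(\alpha)/8-32\min\big\{1,\sqrt{2d/n}\big\}.$$

By Claim 1 the subtracted term is $\lesssim\Phi(\alpha)$, which finishes the proof. □

### A.3 Optimality and characterisation

*Proof of Theorem 2.* For integers $s\ge1$ let $\tau_s=\max_{i>s}\sqrt{\ln(i/s)/m_i}$, with $\tau_s=0$ if $s\ge k$. This sequence is non-increasing. For $s\ge\bar d$ and all $x\in\mathbb R^k$,

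$$N(x)\le K_s(x)+2\min\{1,\tau_s\}\|x\|_1.\tag{19}$$

If $\tau_s\ge1$, this follows from $N(x)\le\|x\|_1$. Otherwise let $v$ attain $K_s(x)$. Then $\|x-v\|_1\le K_s(x)\le\|x\|_1$, so $\|v\|_1\le2\|x\|_1$, and (19) follows from $N(x)\le\|x-v\|_1+N_s(v)$.

Fix $\alpha$ and write $\omega=\Phi(\alpha)$ and $u=\alpha-p$. Taking a constant vector $y$ in (9) shows

$$K_{\bar d}(\alpha)\ge\min\Big\{1,\sqrt{\bar d/M}\Big\}=K_{\bar d}(p),\qquad\text{hence}\qquad K_{\bar d}(u)\le2K_{\bar d}(\alpha).\tag{20}$$

By (20) and Lemma 8, it suffices for (a) to prove $N(u)\lesssim\omega$. For (b), define

$$\theta_j=\min\big\{1,\sqrt{\ln(ek/j)/m}\big\},\qquad\|x\|_\theta=\sum_j\theta_j|x|_{(j)}.$$

This is a permutation-invariant norm, and it suffices to prove $\|u\|_\theta\lesssim\omega$ and $N(u)\lesssim K_{\bar d}(u)+\|u\|_\theta$. In both parts we may assume $u\ne0$, so that $k\ge2$.

*Part (a).* Put $r=\|u\|_*$. In the inner product that defines $\|\cdot\|_*$, the vector $p$ is orthogonal to all vectors whose entries sum to zero. Let $a\ge0$ satisfy $\|a\|_1\le1$ and $\|a\|_*\le r$, and put $\alpha'=a+(1-\|a\|_1)p\in\Lambda$. Then $\alpha'-p=a-\|a\|_1p$ is an orthogonal projection of $a$, so

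$$\|p\|_*^2\le\|\alpha'\|_*^2\le1/M+r^2=\|\alpha\|_*^2.$$

By monotonicity $\Phi(\alpha')\le\omega$ and $\Phi(p)\le\omega$, and thus $|\langle a,R\rangle|\le2\omega X$. Splitting a general vector into positive and negative parts and using Lemma 8, we obtain

$$\mathbf E\sup\{\langle a,R\rangle:\ \|a\|_1\le1,\ \|a\|_*\le r\}\le16\,\omega.\tag{21}$$

Let $1\le j<i\le k$. Among the first $i$ sources, form $j$ disjoint groups of size $\lfloor i/j\rfloor$, and put $a_l=\min\{1/j,\,r\sqrt{m_l/j}\}$. In each group select an index $l$ that maximises $a_l|R_l|$, and give it the entry $a_l\operatorname{sign}(R_l)$. Set all other entries to zero. The resulting vector is feasible in (21). With $t=\ln(e\lfloor i/j\rfloor)\ge\max\{1,\ln(i/j)\}$, inequality (16) gives

$$\omega\gtrsim\min_{l\le i}\Big(\min\big\{1,r\sqrt{jm_l}\big\}\min\big\{1,\sqrt{t/m_l}\big\}\Big)\ge\min\bigg\{1,\ r\sqrt j,\ \sqrt{\frac{\ln(i/j)}{m_i}}\bigg\},$$

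where we used $1\le m_l\le m_i$. Maximising over $i$, we find a universal $C_1$ such that

$$\min\{1,r\sqrt j,\tau_j\}\le C_1\omega\qquad\text{for all }j\ge1.$$

Let $j$ be the smallest positive integer with $r\sqrt j>C_1\omega$. Then $\min\{1,\tau_j\}\le C_1\omega$. Since $\|\cdot\|_*\le\|\cdot\|_1$, we have $r\le K_{\bar d}(u)\lesssim\omega$, and so $r\sqrt j\le C_1\omega+r\lesssim\omega$. For $s=\max\{j,\bar d\}$ it follows that

$$K_s(u)\le\max\{r\sqrt j,K_{\bar d}(u)\}\lesssim\omega,\qquad\min\{1,\tau_s\}\lesssim\omega.$$

As $\|u\|_1\le2$, inequality (19) gives $N(u)\lesssim\omega$.

*Part (b), proof of $\|u\|_\theta\lesssim\omega$.* Both sides are permutation invariant, so assume $\alpha_1\ge\dots\ge\alpha_k$. Let $k'=\lfloor k/2\rfloor$, and for $j\le k'$ put

$$\gamma_j=\alpha_j-\alpha_{k+1-j},\qquad W_j=R_{2j-1}-R_{2j}.$$

The $\gamma_j$ are non-negative and non-increasing. Form a permutation $\alpha'$ of $\alpha$ by placing $\alpha_j$ and $\alpha_{k+1-j}$ on the pair of sources with the $j$-th largest $|W_l|$, with $\alpha_j$ on the source that has the larger value of $R$. Form $\alpha''$ by swapping the two entries in every pair. Then

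$$\sum_j\gamma_j|W|_{(j)}=\langle\alpha'-\alpha'',R\rangle\le2\omega X.\tag{22}$$

For $j\le k'$, form $j$ disjoint groups of $\lfloor k'/j\rfloor$ pairs. For each group $I$, Jensen's inequality and (16) give $\mathbf E\max_{l\in I}|W_l|\ge\mathbf E\max_{l\in I}|R_{2l-1}|\gtrsim\theta_j$, because $\lfloor k'/j\rfloor\ge\max\{1,k/(6j)\}$. Moreover $\theta_l\le\theta_j\sqrt{j/l}$ for $l\le j$. Hence

$$\mathbf E\sum_{l\le j}|W|_{(l)}\gtrsim j\theta_j\ge\frac12\sum_{l\le j}\theta_l.$$

Taking expectations in (22) and summing by parts yields $\sum_j\gamma_j\theta_j\lesssim\omega$.

Let $v$ be obtained from $\alpha$ by subtracting the median entry $\alpha_{k'+1}$ from every coordinate. Then $|v_j|\le\gamma_j$ and $|v_{k+1-j}|\le\gamma_j$ for $j\le k'$, and the middle entry is zero if $k$ is odd. So $\|v\|_\theta\le2\sum_j\gamma_j\theta_j$. Finally, $u$ equals $v$ minus the average of all permutations of $v$, and therefore $\|u\|_\theta\le2\|v\|_\theta\lesssim\omega$.

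*Part (b), proof of $N(u)\lesssim K_{\bar d}(u)+\|u\|_\theta$.* If $k\le\bar d$, this is (19) with $s=\bar d$. Otherwise, note that $\min\{1,\tau_s\}\le\theta_s$ and $m^{-1/2}\le\theta_s$ for $s\le k$. Rank the entries of $u$ by decreasing absolute value.

Let $u'$ keep the first $\bar d$ entries. By (9), setting entries to zero does not increase $K_{\bar d}$. So (19) gives $N(u')\le K_{\bar d}(u)+2\|u\|_\theta$.

For $s\in\{\bar d,2\bar d,4\bar d,\dots\}$ with $s<k$, let $u^s$ keep the entries with ranks in $(s,2s]$. Then $\|u^s\|_1\le s|u|_{(s)}$ and $K_s(u^s)\le\sqrt s\|u^s\|_*\le s|u|_{(s)}/\sqrt m$. By (19),

$$N(u^s)\le3s\,\theta_s|u|_{(s)}\le6\sum_{s/2<j\le s}\theta_j|u|_{(j)}.$$

These ranges of $j$ are disjoint and $N$ is subadditive, so $N(u)\le K_{\bar d}(u)+8\|u\|_\theta$. □

*Proof of Theorem 3.* Let $V$ be given, and let $F,F'$ be as in the proof of Theorem 1. Apply Lemma 5 to each $v_j$ with $t=\ln(8j^2/\delta)$. With probability at least $1-\delta/4$, we have $F(v_j)\lesssim\|v_j\|_*\sqrt{\bar d+\ln j}$ for all $j$. Since $F$ is a seminorm bounded by $\|\cdot\|_1$, this implies $F\lesssim N_V$. The same holds for $F'$. By (12) and the estimate for $G$, a universal multiple of $A+N_V$ is valid. As $\mathrm{er}_T(h)\le1$ and $U\ge0$, we may replace $A$ by $\min\{1,A\}$.

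Conversely, let $\Phi$ be valid. By Lemma 8, the set $\{\tilde\alpha/\Phi(\alpha):\alpha\in\Lambda\}$ satisfies the hypothesis of Lemma 4 with $b\le4$. Apply $\Pi$ to its conclusion and use (14). We obtain sets $Q_l\subset\mathbb R^k$ with $|Q_l|\le2^{2^l}$ such that every $t=\alpha/\Phi(\alpha)$ admits $z\in\mathbb R^k$ and $z_l\in Q_l$ with

$$\|t-z\|_1+\sum_{l\ge0}2^{l/2}\|z-z_l\|_*\lesssim1.\tag{23}$$

Choose $l_0$ with $2^{l_0}\le\bar d<2^{l_0+1}$. For each $x\in Q_{l_0}$, fix a minimiser $\psi(x)$ in the definition of $K_{\bar d}(x)$. Let $V$ list first the elements of $\psi(Q_{l_0})$, which we call level $l_0$. Then, for $l=l_0+1,l_0+2,\dots$, let it list all differences $x-x'$ with $x\in Q_l$ and $x'\in Q_{l-1}$, which we call level $l$. This sequence does not depend on $\alpha$. A vector of level $l$ has position $j\le2^{2^{l+2}}$, so

$$\bar d+\ln j\le2^{l+3}.\tag{24}$$

Lemma 8 gives $K_{\bar d}(t)\lesssim1$. Together with (23), this yields

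$$\|z_{l_0}-\psi(z_{l_0})\|_1+\sqrt{\bar d}\,\|\psi(z_{l_0})\|_*=K_{\bar d}(z_{l_0})\le K_{\bar d}(t)+\|t-z\|_1+\sqrt{\bar d}\,\|z-z_{l_0}\|_*\lesssim1.\tag{25}$$

For any $l_1>l_0$, write

$$t=\Big[(t-z)+(z-z_{l_1})+\big(z_{l_0}-\psi(z_{l_0})\big)\Big]+\psi(z_{l_0})+\sum_{l=l_0+1}^{l_1}(z_l-z_{l-1}).$$

Every summand outside the bracket is a member of $V$. Charging the bracket to the $\ell_1$-term of $N_V$ and using (23)–(25), we get $N_V(t)\lesssim1+\|z-z_{l_1}\|_1$. By (23), $z_{l_1}\to z$ as $l_1\to\infty$, so $N_V(t)\lesssim1$. Homogeneity gives $N_V(\alpha)\lesssim\Phi(\alpha)$, and the first claim of Lemma 8 then gives $\Phi_V(\alpha)\lesssim\Phi(\alpha)$. □
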